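\documentclass[aps,pre,preprint]{revtex4-2}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\re}{\operatorname{Re}}
\newcommand{\im}{\operatorname{Im}}
\newcommand{\sgn}{\operatorname{sgn}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\R}{\mathcal{R}}
\begin{document}

\title{Thresholds for forgetting in a plastic network of phase oscillators}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Lower bounds are proved for the Hebbian gain $\alpha$ that the plastic
Kuramoto network of Seliger, Young, and Tsimring needs in order to retain a
memory. For $N$ natural frequencies spaced evenly over a band $\Delta\Omega$,
large stationary clusters are known to appear at $\alpha=4\Delta\Omega/\pi$. We
show that under slow learning no other kind of motion lowers this threshold by
more than the factor $\pi/4$. If $\alpha<\Delta\Omega$, the mean square coupling
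falls to $O(\epsilon+1/N)$ from every initial condition, where $\epsilon$ is the
learning rate. For states whose couplings are constant in the limit of slow
learning, the bound rises to $1.10\,\Delta\Omega$. For fixed $N$, distinct
frequencies with smallest gap $d_1$, and small $\epsilon$, every coupling falls
to $O(\epsilon)$ if $\alpha<(\sqrt3/2)Nd_1$, whereas stable memories exist if
$\alpha>Nd_1$. The value $Nd_1$ is the exact threshold whenever any three
frequencies span at least $2\sqrt2\,d_1$. The main tools are a Lyapunov function
built from the quantum Fisher information of the coupling matrix and the sharp
Lieb--Thirring inequality.
\end{abstract}

\pacs{05.45.Xt, 87.18.Sn}
\maketitle

\section{Introduction}

A memory held in decaying synapses survives only if the activity it produces
keeps rewriting it. In Hebb's picture \cite{hebb} the loop is closed by
correlations: strong links make neurons fire together, and firing together
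restores the links. Differences between the neurons work against this loop, so
one expects it to fail when its gain is too low.

Seliger, Young, and Tsimring \cite{syt} built such a loop into the Kuramoto
model \cite{kuramoto}. Each coupling relaxes at a rate $\epsilon$ toward
$\alpha$ times the cosine of a phase difference. Two oscillators can then lock
when $\alpha$ exceeds twice their detuning. For a large population with
frequencies spread uniformly over a band $\Delta\Omega$, the mean-field analysis
of slow learning in Ref.~\cite{syt} gives stationary clusters of every size
above $\alpha_0=4\Delta\Omega/\pi$, and none below.

That analysis takes each pair of oscillators to be either rigidly locked or
uncorrelated. It leaves open whether oscillators that slip past each other,
phases that move chaotically, or couplings that keep changing on the slow time
scale could sustain a memory far below $\alpha_0$. The elementary fact that the
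force on an oscillator is at most $\alpha$ is of little help, because it
separates neighboring oscillators only when $\alpha$ is of order
$\Delta\Omega/N$.

Later work has mostly concerned the states that do exist. The role of the
learning rate was explored in Ref.~\cite{niyogi}, and sufficient conditions for
synchronization were proved in Refs.~\cite{ha,gushchin}. Bronski {\em et al.}
\cite{bronski} reduced the fully locked states and their stability to those of
the ordinary Kuramoto model. States with several frequency clusters were
constructed in Refs.~\cite{berner,feketa}, and Cestnik and Martens
\cite{cestnik} treated the continuum limit of a related rule in a row-average
approximation. For the mean-field Kuramoto model with one fixed coupling
constant, Dietert \cite{dietert} proved global stability of incoherence at weak
coupling. His argument relies on all oscillators being driven by the same field,
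which is not the case in a plastic network. We know of no earlier bound that
excludes nonstationary memories in the plastic model at a gain independent of
$N$.

Here we prove such bounds, with constants close to the best possible. For evenly
spaced frequencies and slow learning, no solution retains macroscopic wiring if
$\alpha<\Delta\Omega=(\pi/4)\alpha_0$. At fixed $N$ and sufficiently slow
learning, not even one link survives if $\alpha<(\sqrt3/2)\Delta\Omega$. In the
other direction, $\lfloor N/2\rfloor$ bits can be stored in locked pairs as soon
as $\alpha>\Delta\Omega$, so $\alpha_0$ is not the threshold for memory. If no
three frequencies are crowded together, we find the threshold for complete
forgetting exactly.

The idea is that oscillators can be correlated only if they are pulled away from
their natural frequencies, and that the couplings must supply the pull. The
least pull compatible with given correlations is measured by the quantum Fisher
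information \cite{braunstein,toth}. We bound it from below using the sharp
Lieb--Thirring inequality of Read and Schulz \cite{read}, which extends an
argument of Benguria and Loss \cite{benguria}. This is the only nonelementary
result that we quote.

Section~\ref{model} fixes the notation, and Sec.~\ref{pairs} constructs the
memories made of pairs. Section~\ref{cost} estimates the cost of correlations
and the work done by the couplings. These estimates are compared in
Sec.~\ref{decay} to rule out macroscopic wiring, and in Sec.~\ref{forget} to
rule out individual links. Section~\ref{conclusion} describes the gaps that
remain.

\section{Model}
\label{model}

The network of Ref.~\cite{syt} obeys
\begin{align}
\dot\phi_i&=\omega_i-\frac1N\sum_{j=1}^N K_{ij}\sin(\phi_i-\phi_j),
\label{phase}\\
\dot K_{ij}&=\epsilon\,[\alpha\cos(\phi_i-\phi_j)-K_{ij}],
\label{learn}
\end{align}
with $\alpha,\epsilon>0$ and $\omega_1\le\dots\le\omega_N$. We keep the diagonal
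entries $K_{ii}$, which tend to $\alpha$ and do not affect the phases. Put
\[
\kappa=\alpha/N,\qquad a=K/N,\qquad z_i=e^{i\phi_i},\qquad
P_{ij}=\cos(\phi_i-\phi_j),\qquad f_i=\dot\phi_i-\omega_i .
\]
The matrix $P=\re zz^*$ is positive semidefinite, and $f_i=\im[\bar z_i(az)_i]$.

Call a solution {\em complete} if $K$ is bounded on the whole time axis. For such
a solution
\begin{equation}
a(t)=\kappa\int_0^\infty\epsilon e^{-\epsilon s}P(t-s)\,ds ,
\label{history}
\end{equation}
so $K$ is symmetric, $|K_{ij}|\le\alpha$, and $|f_i|\le\alpha$. Every forward
orbit is bounded, and its limit set consists of complete solutions. A bound on
$K$ along all complete solutions therefore holds as $t\to\infty$ for every
initial condition, symmetric or not.

We describe the spread of the frequencies by numbers $\Delta\Omega>0$ and
$\eta\ge0$ such that
\begin{equation}
\omega_j-\omega_i\ \ge\ (j-i)\,d-\eta\quad(i<j),\qquad d=\Delta\Omega/N .
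\label{spacing}
\end{equation}
The evenly spaced frequencies $\omega_j=j\Delta\Omega/N$ satisfy this with
$\eta=0$. So do the quantiles of any bounded density $g$, with
$\Delta\Omega=1/\sup g$. For an independent sample from $g$, Kolmogorov's bound
on the empirical distribution gives the same $\Delta\Omega$ with
$\eta=O(N^{-1/2})$ in probability. When the frequencies are distinct we also use
\[
d_1=\min_i(\omega_{i+1}-\omega_i),\qquad d_2=\min_i(\omega_{i+2}-\omega_i),
\]
with $d_2=\infty$ for $N=2$.

For comparison, recall the largest cluster of Ref.~\cite{syt}. Take evenly spaced
frequencies with mean $\bar\omega$. For $w\ge\Delta\Omega/2$ put
$\psi_j=\frac12\arcsin[(\omega_j-\bar\omega)/w]$ and
$\tau=N^{-1}\sum_j\cos2\psi_j$. Then $\phi_j=\bar\omega t+\psi_j$, $K=\alpha P$
is an exact solution when $\alpha=2w/\tau$. At $w=\Delta\Omega/2$ this value
tends to $\alpha_0$ as $N\to\infty$, and it is unbounded as $w\to\infty$. Thus
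for each $\alpha>\alpha_0$, all large $N$, and all $\epsilon$, there is a
solution with $N^{-2}\sum K_{ij}^2\ge\alpha^2/2$ forever.

\section{Locked pairs of oscillators}
\label{pairs}

We start with the smallest structure that can hold a bit. In this section the
frequencies are distinct and $K$ is symmetric. Constants may depend on $N$,
$\alpha$, and the frequencies, but not on $\epsilon$.

Choose a set $\mathcal P$ of disjoint pairs $p=\{i,i+1\}$, each with
$\omega_{i+1}-\omega_i=d_1$. If $\kappa>d_1$, an isolated pair locks at the angle
$\psi\in(0,\pi/4)$ given by $\kappa\sin2\psi=d_1$ \cite{syt}. Let $\mathcal M$ be
the set of states with
\[
\phi_{i+1}-\phi_i=\psi,\qquad a_p:=a_{i,i+1}=\kappa\cos\psi\qquad(p\in\mathcal P),
\]
and with all other off-diagonal couplings zero. The remaining phase variables are
free. We must show that the links between different pairs do not grow, even if
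many frequency differences are in resonance.

\begin{theorem}
\label{thm:pairs}
Suppose that $\alpha>Nd_1$ or that $\mathcal P$ is empty. There are $c,\rho_0>0$
such that, for all sufficiently small $\epsilon$, the distance of a solution
from $\mathcal M$ satisfies
\[
\mathrm{dist}(t)\le c\,[e^{-\epsilon t/c}\,\mathrm{dist}(0)+\epsilon]
\qquad(t\ge0)
\]
whenever $\mathrm{dist}(0)\le\rho_0$.
\end{theorem}

\begin{proof}
Call each pair in $\mathcal P$, and each remaining oscillator, a group. Let $\Pi$
average a vector over each group, and put $\nu=\Pi\omega$. The letter $e$ denotes
a link $i<j$ between different groups, and $v_e=v_j-v_i$ for a vector $v$. We
have $\nu_e\ge d_1$, and $\nu_e\ge3d_1/2$ if either group is a pair.

Write $\phi=\theta+\xi$, where $\Pi\xi=0$ and
$\theta_{i+1}-\theta_i=\arcsin(d_1/2a_p)$ on each pair. Put
\[
y_p=a_p-\kappa\cos\psi,\qquad
\beta_e=a_{ij}-\epsilon\kappa\,\frac{\sin\theta_e}{\nu_e},\qquad
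\rho=|\beta|+|\xi|+|y| .
\]
With $\beta_{ij}=\beta_{ji}=\beta_e$, and with $j$ ranging outside the group of
$i$, define
\[
h_i=\sum_j\beta_{ij}\sin(\theta_j-\theta_i),\qquad
H_i=-\sum_j\beta_{ij}\frac{\cos(\theta_j-\theta_i)}{\nu_j-\nu_i}.
\]
Then $h=\partial H$, where $\partial=\sum_i\nu_i\,\partial/\partial\theta_i$.
Expanding Eqs.~(\ref{phase}),(\ref{learn}) gives
\begin{align*}
\dot\theta&=\nu+\Pi h+O(\epsilon+\rho^2),\\
\dot\xi&=-\lambda\xi+(1-\Pi)h+O(\epsilon+\rho^2),\\
\dot y&=\epsilon\,[-(1-\tan^2\psi)\,y+O(|\xi|+\rho^2)],\\
\dot\beta_e&=\epsilon\,[-\beta_e-\kappa\xi_e\sin\theta_e
-\kappa(\Pi h)_e\cos\theta_e/\nu_e+O(\epsilon+\rho^2)] .
\end{align*}
Here $\lambda=2\kappa\cos^2\psi$, so that $2\kappa\lambda=\lambda^2+d_1^2$.

Let $\xi^0(\beta,\theta)$ be the trigonometric polynomial that solves
$(\partial+\lambda)\xi^0=(1-\Pi)h$, and put $\zeta=\xi-\xi^0$. Then
$\dot\zeta=-\lambda\zeta+O(\epsilon+\rho^2)$ and
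\[
\beta\cdot\dot\beta=\epsilon\,[-|\beta|^2+\kappa Z
+|\beta|\,O(|\zeta|+\epsilon+\rho^2)],\qquad Z=h\cdot\xi^0-H\cdot\Pi h .
\]
Write $Z=\bar Z+\partial U$, where $\bar Z$ is the time average of $Z$ along
$\theta+\nu t$. Both $\bar Z$ and $U$ are quadratic in $\beta$ and trigonometric
polynomials in $\theta$.

The term $H\cdot\Pi h=\frac12\partial|\Pi H|^2$ has zero average. For a pair
$p=\{i,i+1\}$, each other group $p'$ contributes to $h_{i+1}-h_i$ one harmonic,
of frequency $|\nu_p-\nu_{p'}|$ and complex amplitude $w_{pp'}$, say. A harmonic
of frequency $s$ and total amplitude $w$ contributes
$\frac14|w|^2\lambda/(\lambda^2+s^2)$ to $\bar Z$. At most two groups $p'$ give
the same $s$. Hence
\[
\bar Z\le\frac{\lambda}{2(\lambda^2+9d_1^2/4)}
\sum_{p\in\mathcal P}\sum_{p'\ne p}|w_{pp'}|^2 .
\]
If $p'$ is a single oscillator, $|w_{pp'}|^2\le2\sum\beta_e^2$, summed over the
two links involved. If $p'$ is a pair, $w_{pp'}$ and $w_{p'p}$ are signed sums of
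the same four numbers $\beta_ee^{i\theta_e}$. Their sign vectors are orthogonal,
so $|w_{pp'}|^2+|w_{p'p}|^2\le4\sum\beta_e^2$. Altogether
\[
\kappa\bar Z\le q|\beta|^2,\qquad
q=\frac{\lambda^2+d_1^2}{\lambda^2+9d_1^2/4}<1 .
\]
If $\mathcal P$ is empty, then $\xi,\zeta,y$ are absent and we may take $q=0$.

The quantity $B=(|\beta|^2-2\epsilon\kappa U)^{1/2}=|\beta|[1+O(\epsilon)]$
therefore satisfies
\[
\dot B\le\epsilon\,[-(1-q)B+O(|\zeta|+\epsilon+\rho^2)]
\]
wherever $B>0$. Put $V=\max(|\zeta|,B/\ell,|y|/\ell^2)$ with $\ell$ a large
constant, and note that $|\xi|=O(|\zeta|+B)$. Whichever entry attains the
maximum, its damping term dominates the others as long as
$c_1\epsilon\le V\le1/c_1$, for a suitable constant $c_1$. In this range
$\dot V\le-\epsilon V/c_1$. Since $V$ is comparable to the distance from
$\mathcal M$ up to $O(\epsilon)$, the theorem follows.
\end{proof}

The equations are unchanged if one phase is shifted by $\pi$ and the signs of its
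couplings are reversed. Each pair can thus be held near either $\psi$ or
$\psi+\pi$. For evenly spaced frequencies, any $\alpha>\Delta\Omega$, and small
enough $\epsilon$, this gives $2^{\lfloor N/2\rfloor}$ distinct stable memories.

\section{Many coupled oscillators -- the cost of correlations}
\label{cost}

We now drop all assumptions about the form of the motion. A {\em correlation
matrix} is a Hermitian positive semidefinite matrix $C$ with unit diagonal. A
{\em realization} of $C$ consists of a self-adjoint operator $D$ on a Hilbert
space and vectors $u_j$ in its domain with $\langle u_i,u_j\rangle=C_{ij}$. Inner
products are linear in the second argument. The {\em cost} of the realization is
\[
E=\sum_j\|(D-\omega_j)u_j\|^2 .
\]
In our application $u_j$ is the signal of oscillator $j$, and $D$ measures
frequency.

Let $\hat\omega=\mathrm{diag}(\omega_j)$. For Hermitian $M$ put
$\delta M=i[M,\hat\omega]$, that is, $(\delta M)_{jk}=i(\omega_k-\omega_j)M_{jk}$.
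Note that $\tr(L\,\delta M)=-\tr(M\,\delta L)$. Define
\[
Q(C,L)=2\tr(L\,\delta C)-\tr(CL^2),\qquad \F(C)=\sup_{L=L^*}Q(C,L).
\]
This is the quantum Fisher information of $C$ with respect to $\hat\omega$
\cite{braunstein}. Optimizing over multiples of $L$ gives
\begin{equation}
[\tr(L\,\delta C)]^2\le\F(C)\tr(CL^2).
\label{cs}
\end{equation}

The relation between $\F$ and $E$ is a form of the convex roof formula
\cite{toth}, and we include its short derivation. Let $W$ have columns $u_j$, and
put $R=DW-W\hat\omega$. Then $\delta C=-i(W^*R-R^*W)$, so in the Hilbert--Schmidt
norm $\|2R-iWL\|^2=4E-Q(C,L)$. Thus
\begin{equation}
\F(C)\le4E\quad\text{for every realization.}
\label{FE}
\end{equation}
If $C$ is positive definite, the supremum defining $\F$ is attained at the unique
solution $L=S$ of
\begin{equation}
\tfrac12(CS+SC)=\delta C .
\label{score}
\end{equation}
This equation also says that $D=C^{1/2}(\hat\omega+\frac i2S)C^{-1/2}$ is
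Hermitian. With this $D$ and $W=C^{1/2}$ we have $2R=iWS$, so (\ref{FE}) becomes
an equality. A singular $C$ can be approximated by
$C^\sigma=(1-\sigma)C+\sigma I$, which satisfies $\F(C^\sigma)\le\F(C)$.

We use the following theorem of Read and Schulz (Ref.~\cite{read},
Proposition~4). If $\mathcal H$ is a separable Hilbert space and
$\psi_1,\dots,\psi_N\in H^1(\mathbb R;\mathcal H)$ are orthonormal in
$L^2(\mathbb R;\mathcal H)$, then
\begin{equation}
\sum_j\int\|\psi_j'(y)\|^2dy\ \ge\ \frac{\pi^2}{4}\int
\tr\Big[\Big(\sum_j|\psi_j(y)\rangle\langle\psi_j(y)|\Big)^3\Big]dy .
\label{LT}
\end{equation}
The spacing of the natural frequencies will supply the orthogonality.

\begin{lemma}
\label{lem:cubic}
Under condition (\ref{spacing}), every correlation matrix satisfies
\begin{equation}
\tr C^3\le N+\frac4{d^2}\Big(\sqrt{\F(C)}+2\eta\sqrt N\Big)^2 .
\label{cubic}
\end{equation}
\end{lemma}

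\begin{proof}
By approximation we may take $C$ positive definite, with a finite-dimensional
realization of cost $\F(C)/4$. The numbers
$\omega_j'=\max_{i\le j}[\omega_i+(j-i)d]$ are spaced by at least $d$, and
$0\le\omega_j'-\omega_j\le\eta$. Choose a real function $k$ with Lipschitz
constant $1/d$ and $k(\omega_j')=j$, and put $D'=k(D)$. By the spectral theorem,
$d\,\|(D'-j)u_j\|\le\|(D-\omega_j)u_j\|+\eta$. Hence
\[
E':=\sum_j\|(D'-j)u_j\|^2\le\frac1{4d^2}\Big(\sqrt{\F(C)}+2\eta\sqrt N\Big)^2 .
\]
Now let $x(y)=2\arctan(\sinh y)$ and
\[
\psi_j(y)=(\pi\cosh y)^{-1/2}\,e^{ix(y)(j-D')}u_j .
\]
Since $dx=2\,dy/\cosh y$,
\[
\int\langle\psi_j,\psi_l\rangle\,dy
=\frac{C_{jl}}{2\pi}\int_{-\pi}^{\pi}e^{i(l-j)x}dx=\delta_{jl}.
\]
Using $\int\cosh^{-3}y\,dy=\pi/2$, we find that the left side of (\ref{LT})
equals $N/8+2E'$ and the right side equals $\frac18\tr C^3$. Thus
$\tr C^3\le N+16E'$.
\end{proof}

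Next we find how much cost the couplings can pay. Fix a complete solution and a
time $T$ with $0<\epsilon T\le1$. Let $\chi(s)=T^{-1}\cos^2(\pi s/2T)$ for
$|s|\le T$, and $\chi=0$ otherwise. Define the correlation matrices
\[
C_{jk}(t)=\int\chi(s)\,\bar z_j(t+s)z_k(t+s)\,ds,\qquad
A(t)=\kappa^{-1}\int\chi(s)\,a(t+s)\,ds .
\]
The smoothed coupling matrix $A$ is real and obeys
\begin{equation}
\dot A=\epsilon\,(\re C-A),
\label{Adot}
\end{equation}
so it is an average of earlier values of $\re C$. The functions
$u_j(s)=\sqrt{\chi(s)}\,z_j(t+s)$ in $L^2(\mathbb R)$, with $D=-i\,d/ds$, realize
$C(t)$ at the cost
\[
E(t)=\int\chi(s)\,|f(t+s)|^2ds+\frac{\pi^2N}{4T^2}.
\]
Put $\bar E=\sup_tE(t)$ and $\Lambda=\sup_t\tr C(t)^3$. Both are finite.

\begin{lemma}
\label{lem:work}
At all times
\begin{equation}
\F(C)\le4E\le2\kappa\tr(C\,\delta A)+\R,
\label{work}
\end{equation}
where
\begin{equation}
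\R=\frac{\pi^2N}{T^2}+\frac{4\pi\kappa}{T}\sqrt{N\Lambda}
+192\,\epsilon T\kappa\sqrt{\Lambda\bar E}.
\label{rem}
\end{equation}
Moreover,
\begin{equation}
N^{-2}\sum_{i,j}K_{ij}^2\le16\kappa^2\sqrt{N\Lambda}.
\label{Ksq}
\end{equation}
\end{lemma}

\begin{proof}
Write $\|M\|_p=(\tr|M|^p)^{1/p}$, and note that $\|\re C\|_p\le\|C\|_p$ and
$\|C\|_2^2\le(\tr C\,\tr C^3)^{1/2}\le\sqrt{N\Lambda}$. Since $\chi\ge1/2T$ on
$[-T/2,T/2]$, the integral of $P$ over an interval of length at most $T$ with
midpoint $t'$ lies between $0$ and $2T\re C(t')$ in the matrix order. Cutting
(\ref{history}) into such intervals gives
\[
\|a\|_p\le\frac{2\epsilon T\kappa}{1-e^{-\epsilon T}}\sup_t\|C\|_p
\le4\kappa\sup_t\|C\|_p .
\]
The case $p=2$ is (\ref{Ksq}).

Fix $t$. On the window $[t-T,t+T]$ let $f^0$ be the force computed with the
constant matrix $\kappa A(t)$ in place of $a$. It is the gradient of
$\frac\kappa2\tr[A(t)P]$ with respect to the phases. We integrate
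\[
|f|^2=-\omega\cdot f^0+\dot\phi\cdot f^0+f\cdot(f-f^0)
\]
against $\chi$. The first term gives
\begin{equation}
\frac\kappa2\sum_{j,k}(\omega_k-\omega_j)A_{jk}\im C_{jk}
=\frac\kappa2\tr(C\,\delta A).
\label{first}
\end{equation}
The second gives $-\frac\kappa2\int\chi'\tr(AP)\,ds$. As $\tr(AP)\ge0$ and
$|\chi'|\le\pi/2T^2$, this is at most $(\pi\kappa/T)\sqrt{N\Lambda}$.

For the third term put $M(s)=a(t+s)-\kappa A(t)$. Integrating
$\dot a=\epsilon(\kappa P-a)$ over at most the length $2T$ of the window shows
that $\|M\|_3\le12\,\epsilon T\kappa\Lambda^{1/3}$. Also
\[
|f-f^0|^2\le|Mz|^2=\tr(M^2P)
=\frac1{3\epsilon\kappa}\frac{d}{ds}\tr M^3+\frac1\kappa\tr(M^2a).
\]
We use $\chi\le1/T$, integrate over the window, and apply H\"older's inequality.
Each of the two terms contributes at most $1152(\epsilon T\kappa)^2\Lambda$, so
$\int\chi|f-f^0|^2\le(48\,\epsilon T\kappa)^2\Lambda$. The third term is
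therefore at most $48\,\epsilon T\kappa\sqrt{\Lambda\bar E}$. Adding the three
estimates and using (\ref{FE}) proves (\ref{work}).
\end{proof}

\section{Decay of the clustered state}
\label{decay}

The work term in (\ref{work}) can be eliminated. Suppose for the moment that $A$
is positive definite, and let $S$ solve Eq.~(\ref{score}) for $A$, so that
$AS+SA=2\,\delta A$. For real $p$ and $v$,
\[
Q(C,pS-vA)=Q(C,pS)+2v(1+p)\tr(C\,\delta A)-v^2\tr(CA^2).
\]
The left side is at most $\F(C)$. Since $A$ is real, $S$ is purely imaginary.
Thus $\delta S$ and $S^2$ are real, and $Q(C,pS)=Q(\re C,pS)$. Choosing
$v=\kappa/(1+p)$ and using (\ref{work}), we obtain
\begin{equation}
Q(\re C,pS)\le\frac{\kappa^2}{(1+p)^2}\tr(A^2\re C)+\R\qquad(p\ge0).
\label{key}
\end{equation}

In general we apply this to $C^\sigma$ and $A^\sigma$. They still satisfy
(\ref{Adot}), and
$\F(C^\sigma)\le2\kappa\tr(C^\sigma\delta A^\sigma)+\R+O(\sigma)$ uniformly in
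time. Below, (\ref{key}) is used only to bound $\tr A^3$, and such bounds survive
the limit $\sigma\to0$. We therefore omit $\sigma$ from the notation.

\begin{theorem}
\label{thm:macro}
Assume (\ref{spacing}) and $\alpha<\Delta\Omega$. There is a constant $c$,
depending only on $\alpha/\Delta\Omega$, such that for all $N$, all $\epsilon>0$,
and every solution of Eqs.~(\ref{phase}),(\ref{learn}),
\begin{equation}
\limsup_{t\to\infty}\frac1{N^2}\sum_{i,j}K_{ij}(t)^2
\le c\,\alpha\Big(\epsilon+\eta+\frac\alpha N\Big).
\label{macro}
\end{equation}
\end{theorem}

\begin{proof}
It suffices to treat a complete solution. Let $r=\alpha/\Delta\Omega=\kappa/d<1$.
Lemma~\ref{lem:cubic} and the inequality $(x+y)^2\le x^2/r+y^2/(1-r)$ give, for
every correlation matrix $M$,
\begin{equation}
\frac{\kappa^2}4\tr M^3\le r\F(M)+b,\qquad
b=N\Big(\frac{\kappa^2}4+\frac{4\eta^2}{1-r}\Big).
\label{coercive}
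\end{equation}
Our Lyapunov function is
\[
\Phi=\F(A)-\frac{\kappa^2}{12}\tr A^3 .
\]
Because $S$ maximizes $Q(A,\cdot)$ and $Q$ is linear in its first argument,
\[
\frac{d}{dt}\F(A)=Q(\dot A,S)=\epsilon\,[Q(\re C,S)-\F(A)].
\]
Also $\frac{d}{dt}\tr A^3=3\epsilon\,[\tr(A^2\re C)-\tr A^3]$. By (\ref{key})
with $p=1$, the terms containing $C$ cancel, and
\[
\dot\Phi\le\epsilon\Big[\frac{\kappa^2}4\tr A^3-\F(A)+\R\Big]
\le\epsilon\,[-(1-r)\Phi+b+\R].
\]
As $\Phi$ is bounded on the whole time axis, $\Phi\le(b+\R)/(1-r)$. On the other
hand, (\ref{coercive}) gives $\Phi\ge\frac{\kappa^2}6\tr A^3-b$. Hence
\begin{equation}
m:=\frac{\kappa^2}4\sup_t\tr A^3\le\frac{3(b+\R)}{1-r}.
\label{mbound}
\end{equation}

It remains to absorb $\R$. Put $J=4\bar E+b$. By (\ref{FE}) and (\ref{coercive}),
$\kappa^2\Lambda\le4J$. By (\ref{cs}), H\"older's inequality, and the inequality
of arithmetic and geometric means,
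\[
2\kappa\tr(C\,\delta A)\le2\big[J\kappa^2\tr(CA^2)\big]^{1/2}
\le4J^{2/3}m^{1/3}\le\tfrac23J+\tfrac{64}3m .
\]
Inserting this in (\ref{work}), and using (\ref{mbound}) and (\ref{rem}), we get
\[
J\le64m+3(b+\R)\le\frac{195}{1-r}
\Big(b+\frac{\pi^2N}{T^2}+\frac{8\pi}T\sqrt{NJ}+192\,\epsilon TJ\Big).
\]
Choose $\epsilon T=10^{-5}(1-r)$. The last term then contributes less than $J/2$,
and it follows that $J\le c'N(\epsilon+\eta+\kappa)^2$, with $c'$ depending only
on $r$. Finally, (\ref{Ksq}) gives
$N^{-2}\sum K_{ij}^2\le32\kappa\sqrt{NJ}$, which is (\ref{macro}).
\end{proof}

A locked cluster containing a fraction $x$ of the population contributes at least
$\alpha^2x^2/2$ to the left side of (\ref{macro}). So $x\to0$ as $\epsilon$,
$\eta$, and $1/N$ tend to zero, in any order. The same holds for any other
structure with a positive fraction of links of order one.

The first power of $\epsilon$ in (\ref{macro}) is optimal. Indeed,
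\[
\tr[P(t)P(t')]\ge\tfrac12\Big|\sum_je^{i[\phi_j(t)-\phi_j(t')]}\Big|^2 ,
\]
and for evenly spaced frequencies the right side is at least $N^2/8$ when
$|t-t'|\le1/(\Delta\Omega+\alpha)$. By (\ref{history}), every complete solution
has $N^{-2}\sum K_{ij}^2\ge\frac18\alpha^2[1-e^{-\epsilon/(\Delta\Omega+\alpha)}]$.

More can be said if the couplings have settled. By a {\em steady state of slow
learning} we mean a symmetric matrix $K$ and an invariant probability measure
$\mu$ of Eq.~(\ref{phase}) with this $K$ frozen, such that
$K_{ij}=\alpha\int\cos(\phi_i-\phi_j)\,d\mu$. The clusters of Ref.~\cite{syt} are
of this kind, but the definition also allows arbitrary periodic or chaotic motion
of the phases.

\begin{theorem}
\label{thm:steady}
Let $\gamma=\frac14\sqrt{9+6\sqrt3}=1.1009\ldots$. If (\ref{spacing}) holds and
$\alpha<\gamma\Delta\Omega$, every steady state of slow learning satisfies
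\[
\frac1{N^2}\sum_{i,j}K_{ij}^2\le
\frac{\alpha^2}{1-\alpha/(\gamma\Delta\Omega)}
\Big(\frac1N+\frac{4\eta}{\Delta\Omega}\Big).
\]
\end{theorem}

\begin{proof}
Take $u_j=z_j$ in $L^2(\mu)$, and let $iD$ generate the unitary group induced by
the flow. Then $E=\int|f|^2d\mu$ and $A:=K/\alpha=\re C$. The product
$\dot\phi\cdot f$ is a time derivative and has zero mean. As in (\ref{first}),
it follows that (\ref{work}) holds with $\R=0$. Since $Q(A,pS)=p(2-p)\F(A)$,
inequality (\ref{key}) becomes
\[
p(2-p)(1+p)^2\F(A)\le\kappa^2\tr A^3 .
\]
At $p=(1+\sqrt3)/2$ the coefficient on the left equals $4\gamma^2$.
Lemma~\ref{lem:cubic} now gives
\[
\sqrt{\tr A^3}\le\sqrt N\Big(1+\frac{4\eta}d\Big)
+\frac{\kappa}{\gamma d}\sqrt{\tr A^3},
\]
and we conclude with $\tr A^2\le\sqrt{N\tr A^3}$.
\end{proof}

\section{Forgetting and memory}
\label{forget}

A small mean square coupling does not exclude a sparse memory such as that of
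Sec.~\ref{pairs}. To detect individual links, let the frequencies be distinct and
put
\[
\|M\|_*^2=\sum_{i<j}(\omega_j-\omega_i)|M_{ij}|^2,\qquad
d_*=\begin{cases}d_1&\text{if }d_2\ge2\sqrt2\,d_1,\\
(\sqrt3/2)\,d_1&\text{otherwise.}\end{cases}
\]

\begin{lemma}
\label{lem:star}
Every correlation matrix satisfies $\F(C)\ge2d_*\|C\|_*^2$.
\end{lemma}

\begin{proof}
Take $L_{jk}=i\sgn(k-j)\,C_{jk}$. Then $\tr(L\,\delta C)=2\|C\|_*^2$ and
\[
Y:=\tr(CL^2)=\sum_{j,k,l}\sgn(k-j)\sgn(l-j)\,C_{jk}C_{kl}C_{lj}.
\]
For three distinct indices, the three choices of $j$ carry the signs $+,-,+$.
Therefore
\begin{equation}
Y=2\sum_{i<j}|C_{ij}|^2+2\sum_{i<j<k}\re(C_{ij}C_{jk}C_{ki})
=\tfrac13(\tr C^3-N).
\label{cotlar}
\end{equation}
This is a form of the classical identity for triangular truncation
\cite{gohberg}. By (\ref{cs}), $4\|C\|_*^4\le\F(C)\,Y$. Lemma~\ref{lem:cubic}
with $d=d_1$ and $\eta=0$ gives $Y\le4\F(C)/(3d_1^2)$. Hence
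$\F(C)\ge\sqrt3\,d_1\|C\|_*^2$ for all distinct frequencies.

If $d_2\ge2\sqrt2\,d_1$, it suffices to show that $Y\le2\|C\|_*^2/d_1$. We rescale
so that $\omega_{i+1}-\omega_i\ge1$ and $\omega_{i+2}-\omega_i\ge2\sqrt2$, and use
nothing else about the frequencies. Then
\[
e_{ij}:=\omega_j-\omega_i-1-\sqrt2\,(j-i-1)\ge0\qquad(i<j).
\]
With $G_{ij}=|C_{ij}|^2\le1$, we have for $i<j<k$
\[
|C_{ij}C_{jk}C_{ki}|\le\frac{G_{ik}}{\sqrt2}+\frac{G_{ij}G_{jk}}{2\sqrt2}.
\]
If $j-i\ne k-j$, bound $G_{ij}G_{jk}$ by the factor whose indices are farther
apart. If $j-i=k-j$, then $e_{ij}+e_{jk}\ge2\sqrt2-2>1/\sqrt2$, so the last term
is at most $\frac12(e_{ij}G_{ij}+e_{jk}G_{jk})$.

A link with $j-i=n$ is the outer link of $n-1$ triples. It is the longer inner
link of at most $2(n-1)$ triples, and one of two equal inner links in at most
two. By (\ref{cotlar}), its total coefficient in the resulting bound for $Y/2$ is
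at most
\[
1+\frac{n-1}{\sqrt2}+\frac{2(n-1)}{2\sqrt2}+e_{ij}=\omega_j-\omega_i .
\]
Thus $Y\le2\|C\|_*^2$, as required.
\end{proof}

\begin{theorem}
\label{thm:forget}
Let the frequencies be distinct and $\alpha<Nd_*$. There is a constant $c$,
depending on $N$, $\alpha$, and the frequencies, such that every solution of
Eqs.~(\ref{phase}),(\ref{learn}) satisfies
\[
\limsup_{t\to\infty}\,\max_{i\ne j}|K_{ij}(t)|\le c\,\epsilon .
\]
\end{theorem}

\begin{proof}
It suffices to treat complete solutions. Since $|K_{ij}|\le\alpha$ on them, we
may assume that $\epsilon$ is small. Take $T=\epsilon^{-1/2}$. Since
$\Lambda\le N^3$ and $|f_i|\le\alpha$, we have $\R=O(\epsilon^{1/2})$.
Lemma~\ref{lem:star}, together with (\ref{work}) and (\ref{first}), gives
\[
2d_*\big(\|\re C\|_*^2+\|\im C\|_*^2\big)\le4\kappa\|A\|_*\|\im C\|_*+\R .
\]
Completing the square,
\[
\|\re C\|_*^2\le(\kappa/d_*)^2\|A\|_*^2+\R/2d_* .
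\]
Now $\sup_t\|A\|_*\le\sup_t\|\re C\|_*$ by (\ref{Adot}), and $\kappa<d_*$. Hence
$\|A\|_*=O(\epsilon^{1/4})$. Since $|a_{ij}-\kappa A_{ij}|\le2\kappa\epsilon T$,
all off-diagonal couplings are $O(\epsilon^{1/4})$ at all times. We may therefore
apply Theorem~\ref{thm:pairs} with $\mathcal P$ empty. Letting the initial time
tend to $-\infty$ improves the bound to $O(\epsilon)$.
\end{proof}

Let $\alpha_f$ be the infimum of the gains for which the conclusion of
Theorem~\ref{thm:forget} fails. Theorems~\ref{thm:pairs} and \ref{thm:forget}
show that, for any distinct frequencies,
\begin{equation}
\tfrac{\sqrt3}2Nd_1\le\alpha_f\le Nd_1,\qquad\text{and}\qquad
\alpha_f=Nd_1\ \text{ if }\ d_2\ge2\sqrt2\,d_1 .
\label{threshold}
\end{equation}
In the second case no cooperation among the $N$ oscillators can preserve a link
at a gain too low for the closest pair alone. This case occurs with probability
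tending to one for an independent sample from a bounded density, since $d_1$ is
then of order $N^{-2}$ and $d_2$ of order $N^{-3/2}$.

The exact value in (\ref{threshold}) does not depend on the quoted inequality
(\ref{LT}). For the other bounds, that inequality only improves the constants.
Indeed, the counting argument in Lemma~\ref{lem:star}, applied to evenly spaced
frequencies, gives $Y\le2\sqrt2\,\|C\|_*^2/d$ and hence $Y\le2\F(C)/d^2$. This
yields Lemma~\ref{lem:cubic} with $6$ in place of $4$, which would lower the
remaining thresholds by the factor $\sqrt{2/3}$.

\section{Conclusion}
\label{conclusion}

We have bounded the gain at which a plastic oscillator network can retain what it
has learned, without assuming any form for its motion. For evenly spaced
frequencies and slow learning, the threshold for macroscopic wiring lies between
$\Delta\Omega$ and the value $1.273\,\Delta\Omega$ of Ref.~\cite{syt}. If the
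couplings are steady, it is at least $1.100\,\Delta\Omega$. The threshold for
retaining any link at all lies between $0.866\,\Delta\Omega$ and $\Delta\Omega$.
In the range $1<\alpha/\Delta\Omega<1.1$, sufficiently slow learning therefore
allows $\lfloor N/2\rfloor$ bits to be stored in pairs, although no steady
macroscopic wiring is possible.

We have not closed these intervals. In particular, evenly spaced frequencies have
$d_2=2d_1$ and fall outside the case in which (\ref{threshold}) is exact. It
remains open whether a nonstationary cluster can survive between $\Delta\Omega$
and $4\Delta\Omega/\pi$. Our proofs also use the absence of noise and the
symmetry of the learning rule, which makes the force a gradient. Rules that
depend on the order of the spikes would require a substitute for
Lemma~\ref{lem:work}.

\end{document}
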